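# Learning juntas under every product distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning a Boolean function of $n$ bits that depends on only $k$ of them. We give an algorithm that works under every product distribution and runs in time roughly $n^{\omega k/4}\le n^{9k/16}$, where $\omega$ is the matrix multiplication exponent. The biases of the bits are unknown and unrestricted, and the running time does not depend on them. This exponent was previously known only for the uniform distribution; for arbitrary product distributions, known methods give $n^{3k/4}$. The proof rests on a robust, weighted form of Siegenthaler's degree bound, obtained by approximating the biases with rational numbers.

## 1 Introduction

### 1.1 Background and motivation

In many learning problems the label of an example is determined by a few of its many attributes, and the main difficulty is to find them. Blum and Langley [4] proposed a simple model of this situation. The target is a *$k$-junta*, a function $f:\{0,1\}^n\to\{0,1\}$ that depends on at most $k$ variables, and the learner sees random labeled examples. Exhaustive search takes time about $n^k$.

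Mossel, O'Donnell and Servedio [13] showed that under the uniform distribution, time $n^{\frac{\omega}{\omega+1}k}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$ suffices. They used a dichotomy that goes back to Siegenthaler [16]: a Boolean function has either a nonzero Fourier coefficient of low positive degree, or low degree over $\mathbf F_2$. G. Valiant [17] sped up the search for a Fourier coefficient and obtained time roughly $n^{\omega k/4}$. With the recent bound $\omega\le 9/4$ [14, 1], this is $n^{9k/16}$.

Both algorithms need the bits to be fair, and [13] closes by asking what can be done under other product distributions. The Fourier search of [17, 12] adapts to that setting, and on its own it gives time roughly $n^{\omega k/3}\le n^{3k/4}$. We know of no better bound that holds for all product distributions. Faster algorithms exist when the biases are generic [13] or randomly perturbed [11], or when the learner can sample from several distributions [3].

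There are three obstacles to using the algebraic half of the dichotomy:

- Its proof multiplies $f$ by parity to reverse the Fourier spectrum, which works only for fair bits.
- Under a biased distribution, a Fourier coefficient can be nonzero but far too small to detect.
- A relevant variable that is rarely equal to 1 acts like label noise, which Gaussian elimination does not tolerate.

### 1.2 Our results

We remove the assumption of uniformity with no loss in the exponent. For every constant $\lambda>0$, our algorithm learns $k$-juntas under an arbitrary unknown product distribution, with error $\epsilon$ and confidence $1-\delta$, in time
$$n^{(\omega/4+\lambda)k}\cdot \mathrm{poly}(2^k,n,1/\epsilon,\log(1/\delta)).$$
If the biases are bounded away from 0 and 1, it identifies $f$ exactly. The table gives the coefficient of $k$ in the exponent for $\omega=9/4$, omitting $\lambda$.

| Distribution | Earlier methods | This paper |
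|---|---|---|
| Arbitrary product | $3/4$ | $9/16$ |
| Biases bounded away from $0$, $1/2$ and $1$ | $3/4$ | $1/2$ |
| Uniform | $9/16$ | $9/16$ |

For the uniform distribution itself we match Valiant's exponent and do not lower it.

The new ingredient is Theorem 10. Suppose the low-degree Fourier coefficients of $f$ are small. We show that $f$ then satisfies exact identities at a nearby rational point. Modulo a suitable small prime, these give an equation $Gf=P$ in which $G$ and $P$ have low *weighted* degree. A variable whose bias is hard to approximate gets a small weight, and the algorithm must compensate by partly guessing its location. But each factor of $n$ spent on guessing lowers the weighted degree by $1/2$, and so saves $n^{\omega/2}\ge n$ in the linear algebra.

Several ideas come from earlier work. The plan of running two searches for one relevant variable is from [13], and our Fourier search adapts [17, 12]. Equations $Gf=P$ are the basis of algebraic attacks in cryptography [6, 2]. Subsampling the unknowns before solving a linear system goes back to Prange [15]. Weighing integer vectors in a tensor product against an order of vanishing is a familiar device in Diophantine approximation; compare [7].

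### 1.3 Organization

Section 2 sets up the model and describes how the biases are approximated. Section 3 gives the two searches. Section 4 proves that one of them always succeeds and derives the main theorem. Section 5 treats two variants.

## 2 Preliminaries

Fix $p\in[0,1]^n$, with $n\ge2$. The bits of an example $x$ are independent, and $\Pr[x_i=1]=p_i$. The learner knows $k$ but not $p$, and receives independent pairs $\langle x,f(x)\rangle$. With probability $1-\delta$ it must output a hypothesis that disagrees with $f$ with probability at most $\epsilon$. We write $R$ for the set of relevant variables and $c=\mathrm E[f(x)]$.

### 2.1 Polynomials and linear algebra

Over any field, a function on $\{0,1\}^n$ is represented by a unique multilinear polynomial, and we identify the two. We use an unnormalized form of the biased Fourier coefficients of [9].

**Definition 1** *For $S\subseteq[n]$, let $\theta(S)=\mathrm E\big[f(x)\prod_{i\in S}(x_i-p_i)\big]$. Define $D(S)$ by the real expansion $f(z)=\sum_S D(S)\prod_{i\in S}(z_i-p_i)$.*

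**Fact 2** *We have $D(\emptyset)=c$, $|D(S)|\le 2^{|S|}$ and $\theta(S)=D(S)\prod_{i\in S}p_i(1-p_i)$. Both $D(S)$ and $\theta(S)$ vanish unless $S\subseteq R$.*

**Proof:** $D(S)$ is the mixed partial derivative of $f$ at $p$ in the directions $S$. It is therefore an average of alternating sums of $2^{|S|}$ values of $f$, and it is zero unless $S\subseteq R$. The formula for $\theta(S)$ follows from independence. □

We can estimate $\theta(S)$ without knowing $p$. Draw two examples $x,x'$, and put $\xi_i=x_i-x'_i$ and $\xi_S=\prod_{i\in S}\xi_i$. The $\xi_i$ are independent, have mean zero, and lie in $\{-1,0,1\}$. Averaging over $x'$ gives
$$\mathrm E[f(x)\,\xi_S]=\theta(S).\tag{1}$$

Let $\omega\in[2,3]$ be an upper bound on the matrix multiplication exponent that is valid over all fields. The following result was proved over $\mathbf C$ in [14].

**Theorem 3** ([1, Theorem 1.1]) *Over every field, the matrix multiplication exponent is at most $9/4$.*

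Fix a rational constant $0<\sigma\le1/12$ and put $\bar\omega=\omega+\sigma$. The polynomials hidden in $\mathrm{poly}(\cdot)$ may depend on $\sigma$.

For $M\ge N$, we can multiply an $N\times M$ matrix by an $M\times N$ matrix in $O(MN^{\bar\omega-1})$ field operations. The same bound holds for finding the kernel of an $M\times N$ matrix [10]. The implied constant can be taken independent of the prime field. Indeed, one fixed rational multiplication scheme works modulo all but finitely many primes, and each remaining prime has a scheme of its own.

### 2.2 Approximating the biases

Let $Q=4^m$ for an integer $m\ge1$. For each variable $i$ define a norm on $\mathbf R^2$ by
$$\|(q,a)\|_i=\max\big(|q|,\;Q\,|a-qp_i|\big).$$
A short integer vector corresponds to a fraction $a/q$ that has a small denominator and is close to $p_i$.

**Definition 4** *A $Q$-profile labels each variable* frozen *or* free *and gives it a number $\gamma_i\in[0,1]$, subject to the following conditions.*

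- *A frozen variable has $\gamma_i=1$ and comes with a bit $\beta_i$ such that $|p_i-\beta_i|\le 1/Q$.*
- *A free variable has $\min(p_i,1-p_i)\ge 1/(2Q)$. Moreover, there are linearly independent integer vectors $(q_i,a_i)$ and $(q_i',a_i')$ with $\gcd(q_i,a_i)=1$, $1\le q_i\le\sqrt Q$, and*
$$\|(q_i,a_i)\|_i\le 3Q^{\gamma_i/2},\qquad \|(q_i',a_i')\|_i\le 3Q^{1-\gamma_i/2}.$$

**Proposition 5** *A $Q$-profile can be computed with confidence $1-\delta$ in time $\mathrm{poly}(Q,n,\log(1/\delta))$.*

**Proof:** Obtain estimates $\tilde p_i$ with $|\tilde p_i-p_i|\le 1/(4Q)$. Freeze variable $i$ if $\tilde p_i$ is within $3/(4Q)$ of a bit $\beta_i$. This gives the stated conditions on $p_i$.

For a free variable, consider the norm defined with $\tilde p_i$ in place of $p_i$. Its unit ball has area $4/Q$. Minkowski's second theorem [5] says that the successive minima $\mu_1\le\mu_2$ of $\mathbf Z^2$ satisfy $\mu_1\mu_2\cdot\text{area}\le4$. Thus $\mu_1\mu_2\le Q$.

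A nonzero integer vector with $q=0$ has norm at least $Q$. Hence a shortest vector, which is primitive, can be chosen with $1\le q_i\le\mu_1\le\sqrt Q$. We find it by exhaustive search and set $\gamma_i=\lceil\log_2\mu_1\rceil/m$. Then $\mu_1\le Q^{\gamma_i/2}$ and $\mu_2\le 2Q^{1-\gamma_i/2}$. Replacing $\tilde p_i$ by $p_i$ increases norms by a factor of at most $5/4$. □

Given a profile, we use the following notation.

- $K$ is the set of free relevant variables.
- $h$ is the function of the variables in $K$ obtained from $f$ by setting each frozen $x_i$ to $\beta_i$.
- $\Gamma=\sum_{i\in R}\gamma_i$.
- The *weight* of a set $T$ of free variables, or of its monomial $x_T$, is $w(T)=\sum_{i\in T}(1-\gamma_i)$.

## 3 Learning tools

We first reduce learning to the task of finding one relevant variable, and then give two searches for such a variable. Each search may return nothing. Whether or not the condition for its success holds, it keeps to its time bound and returns an irrelevant variable with probability at most $\delta$.

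### 3.1 From one relevant variable to a hypothesis

The next statement is a version of [13, Proposition 6] that allows subcubes of very small probability.

**Proposition 6** *Suppose that, under every product distribution and whenever $\epsilon\le c\le1-\epsilon$, a relevant variable can be found with confidence $1-\delta$ in time $n^\alpha\cdot\mathrm{poly}(2^k,n,1/\epsilon,\log(1/\delta))$. Then $k$-juntas can be learned within a time bound of the same form, with a hypothesis that depends only on variables in $R$.*

**Proof:** Let $\epsilon_0=\epsilon/(3\cdot 2^k)$. Maintain a set $J\subseteq R$, initially empty. For every $z\in\{0,1\}^J$ and every bit $y$, estimate $\Pr[x_J=z,\ f(x)=y]$ to within $\epsilon_0$.

Suppose both estimates are at least $2\epsilon_0$ for some $z$. Then the subcube $x_J=z$ has probability at least $\epsilon_0$, and the mean of $f$ on it lies in $[\epsilon_0,1-\epsilon_0]$. The conditional distribution is a product distribution, and we can sample from it by rejection. So we can find a relevant variable of the restricted function and add it to $J$. This happens at most $k$ times.

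Otherwise, each $z$ has a label whose estimate is below $2\epsilon_0$, and we predict the other label. The total error is at most $2^k\cdot3\epsilon_0=\epsilon$. A union bound over all steps gives the required confidence. □

### 3.2 The Fourier search

**Proposition 7** *Let $t\le k$ and $0<\tau\le1$ be given. If $|\theta(S)|\ge\tau$ for some $S$ with $1\le|S|\le t$, then a relevant variable can be found with confidence $1-\delta$ in time $n^{\bar\omega t/3}\cdot\mathrm{poly}(2^k,n,1/\tau,\log(1/\delta))$.*

**Proof:** Let $r=\lceil t/3\rceil$ and $N=2n^r$. Color the variables at random with three colors. Let $\mathcal F_j$ be the family of sets of at most $r$ variables of color $j$, so that $|\mathcal F_j|\le N$. With probability at least $3^{-k}$ we have $S=S_1\cup S_2\cup S_3$ with $S_j\in\mathcal F_j$ and $S_1\neq\emptyset$.

Choose independent random signs $e_C$ for $C\in\mathcal F_3$ and keep them fixed. For $A\in\mathcal F_1$ and $B\in\mathcal F_2$ let
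$$Y_{A,B}=f(x)\,\xi_A\,\xi_B\sum_{C\in\mathcal F_3}e_C\,\xi_C .$$
By (1), $\mathrm E[Y_{A,B}]=\sum_C e_C\,\theta(A\cup B\cup C)$. This is zero unless $A\cup B\subseteq R$. Whatever the other signs are, at least one of the two values of $e_{S_3}$ makes $|\mathrm E[Y_{S_1,S_2}]|\ge\tau$.

The $\xi_C$ are orthogonal, so $\mathrm E[Y_{A,B}^2]\le N$. By Chebyshev's inequality, the average of $M=\lceil100N/\tau^2\rceil$ samples is within $\tau/3$ of the mean with probability at least $0.9$. All these averages are entries of the product of an $N\times M$ matrix and an $M\times N$ matrix. The two factors can be built in time $MN\cdot\mathrm{poly}(n)$.

Take entrywise medians over logarithmically many independent products, so that all estimates are accurate with the desired confidence. If an entry with $A\ne\emptyset$ exceeds $\tau/2$ in absolute value, return a variable of $A$. Repeat with $O(3^k\log(1/\delta))$ choices of colors and signs. □

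### 3.3 The algebraic search

**Definition 8** *A* relation *for $h$ modulo a prime $\pi$ is a pair $(G,P)\ne(0,0)$ of multilinear polynomials over $\mathbf F_\pi$, in the free variables, such that $Gh=P$ at every Boolean point. Its* weight *is the largest weight of a monomial of $G$ or $P$.*

Every relation has $G\ne0$, since $G=0$ would force $P=0$.

**Proposition 9** *Let a $Q$-profile and numbers $d\ge0$ and $\epsilon>0$ be given. Suppose $\epsilon\le c\le1-\epsilon$, and suppose $h$ has a relation in the variables $K$, modulo some prime $\pi\le\sqrt Q$, of weight at most $d-\Gamma/2$. Then a relevant variable can be found with confidence $1-\delta$ in time $n^{\bar\omega d}\cdot\mathrm{poly}(Q^k,n,1/\epsilon,\log(1/\delta))$.*

**Proof:** Try each prime $\pi\le\sqrt Q$, and each $g\in\{0,\dots,k\}$ for which $d_g=d-(g-1)/2$ is nonnegative. Put $N=\lceil 6\cdot2^kn^{d_g}\rceil$ and $\tau=\epsilon(4Q)^{-k}$. Run $O(n^g\log(1/\delta))$ independent trials of the following procedure.

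1. Select each variable $i$ independently with probability $n^{-\gamma_i}$. Abort if more than $k$ frozen variables are selected.
2. List the set $\mathcal M$ of monomials in the selected free variables that have degree at most $k$ and weight at most $d_g$. Abort if there are more than $N$.
3. Draw $M=\lceil 2^k(2Q)^{2k}(N\ln Q+1)\rceil$ examples. Keep those in which every selected frozen variable $x_i$ equals $\beta_i$.
4. Find a nonzero pair $(G,P)$, supported on $\mathcal M$ and of least possible degree, with $G(x)f(x)=P(x)$ modulo $\pi$ on all the kept examples. This takes at most $k+1$ kernel computations. Abort if there is no such pair.
5. Let $J$ consist of the variables of $G$ and $P$ and the selected frozen variables. If $|J|\le k$, use (1) to estimate $\theta(S)$ to within $\tau/3$ for every nonempty $S\subseteq J$. If an estimate exceeds $\tau/2$ in absolute value, return a variable of that $S$.

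(The probabilities in step 1 may be rounded down to powers of two, at the price of $2^k$ times as many trials.)

*Running time and soundness.* The family $\mathcal M$ is closed under taking divisors, so step 2 takes time $N\cdot\mathrm{poly}(n)$. Up to the polynomial factor in the statement, the trials for one value of $g$ cost $n^{g+\bar\omega d_g}$. Since $\bar\omega\ge2$, this is at most $n^{\bar\omega(d+1/2)}$. We take enough samples that all estimates in step 5 are accurate with probability $1-\delta/2$. By Fact 2, only relevant variables are then returned.

*Some trial is good.* Consider the prime in the hypothesis and $g=\lceil\Gamma\rceil$, so that $d_g\ge d-\Gamma/2\ge0$. All of $R$ is selected with probability $n^{-\Gamma}\ge n^{-g}$. No irrelevant frozen variable is selected with probability at least $(1-1/n)^n\ge1/4$.

A set $U$ of free variables is selected with probability $n^{w(U)-|U|}$. So the expected number of selected sets of irrelevant free variables with weight at most $d_g$ is at most
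$$n^{d_g}\sum_j\binom nj n^{-j}\le 3n^{d_g}.$$
With probability at least $1/2$ there are at most $6n^{d_g}$ of them, and then $|\mathcal M|\le N$. These three events concern disjoint sets of variables and are independent.

Assume that all three occur. The kept examples are then labeled by $h$, and the relation in the hypothesis is supported on $\mathcal M$. Take a nonzero pair supported on $\mathcal M$ that is not a relation. Then $Gh-P$ is a nonzero function of degree at most $2k$ in the free variables. It stays nonzero under every setting of the variables outside one of its top-degree monomials. Hence it is nonzero with probability at least $(2Q)^{-2k}$.

Each example is therefore kept, and refutes the pair, with probability at least $2^{-k}(2Q)^{-2k}$. There are at most $\pi^{2N}\le Q^N$ pairs, so with probability at least $1/2$ all non-relations are refuted. If this also happens, call the trial good. A trial is good with probability at least $n^{-g}/16$, so some trial is good with probability $1-\delta/2$.

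*A good trial succeeds.* Step 4 returns a relation of least degree among those supported on $\mathcal M$. Write it as $(G,P)=\sum_U x_U\,(G_U,P_U)$, where $U$ ranges over sets of irrelevant variables and $G_U,P_U$ involve only $K$. Comparing coefficients gives $G_Uh=P_U$ for each $U$. By minimality of the degree, $(G_U,P_U)=(0,0)$ for $U\ne\emptyset$. Thus $J\subseteq R$.

Choose $z\in\{0,1\}^J$ that agrees with $\beta$ on the frozen variables and has $G(z)\neq0$. The function $f$ is constant on the subcube $x_J=z$, and this subcube has probability at least $(2Q)^{-k}$. Hence
$$\big|\mathrm E\big[(f(x)-c)\,\mathbf 1[x_J=z]\big]\big|\ge\epsilon(2Q)^{-k}.$$
The indicator is a product of factors $p_i+(x_i-p_i)$ and $(1-p_i)-(x_i-p_i)$. Expanding it expresses the expectation as a combination of the $\theta(S)$ for nonempty $S\subseteq J$, with coefficients in $[-1,1]$. So $|\theta(S)|\ge\tau$ for one of these sets, and step 5 detects it. □

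## 4 Learning juntas via rational approximation

We now show that whenever the Fourier search has nothing to find, the algebraic search does.

**Theorem 10** *Fix a $Q$-profile and $\epsilon>0$. Let $t\le k$ be an integer and $s$ a real number with $t-s\ge k/2$ and $Q^{s-1}\ge 8\cdot24^k/\epsilon$. Suppose that $\epsilon\le c\le1-\epsilon$, and that $|\theta(S)|\le Q^{-t}$ whenever $1\le|S|\le t$. Then $h$ has a relation in the variables $K$, modulo some prime $\pi\le\sqrt Q$, of weight at most*
$$k-t+s+1-\Gamma/2.$$

**Proof:** For $i\in K$ define two linear functionals on functions $\phi$ of the bit $x_i$:
$$\psi_i(\phi)=(q_i-a_i)\phi(0)+a_i\phi(1),\qquad \psi_i'(\phi)=(q_i'-a_i')\phi(0)+a_i'\phi(1).$$
They have integer coefficients and are linearly independent. We have $\psi_i(1)=q_i$ and $\psi_i(x_i-p_i)=a_i-q_ip_i$, and likewise for $\psi_i'$.

For $T\subseteq K$, let $\Psi_T$ be the functional that applies $\psi_i$ in each coordinate $i\in T$ and $\psi_i'$ in each coordinate $i\in K\setminus T$. Then $\Psi_T(h)$ is an integer. Put
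$$q_T=\prod_{i\in T}q_i,\qquad \Gamma_K=\sum_{i\in K}\gamma_i,\qquad \Delta=|K|-\Gamma_K/2-t+s.$$
Call $T\subseteq K$ *heavy* if $w(T)\ge\Delta$. Supersets of heavy sets are heavy. The set $K$ itself is heavy, because $w(K)-\Delta=t-s-\Gamma_K/2\ge0$.

*Step 1: approximate identities.* We claim that
$$|\Psi_T(h-c)|\le\frac{\epsilon}{8Q}\qquad\text{for every heavy }T.\tag{2}$$
Let $r_i=1/Q$ for a free variable and $r_i=|\beta_i-p_i|$ for a frozen one. In both cases $r_i\le1/Q$ and $r_i\le4p_i(1-p_i)$. By Definition 1,
$$h-c=\sum_{\emptyset\ne S\subseteq R}D(S)\prod_{i\in S\setminus K}(\beta_i-p_i)\prod_{i\in S\cap K}(x_i-p_i).$$
The functional attached to a vector of norm $\nu$ maps $1$ to a number of absolute value at most $\nu$. It maps $x_i-p_i$ to a number of absolute value at most $\nu/Q$. By Definition 4, the product of the norms used in $\Psi_T$ is at most $3^kQ^{|K|-\Gamma_K/2-w(T)}$. For heavy $T$ this is at most $3^kQ^{t-s}$. Therefore
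$$|\Psi_T(h-c)|\le3^kQ^{t-s}\sum_{\emptyset\ne S\subseteq R}|D(S)|\prod_{i\in S}r_i .$$
By Fact 2, a term with $|S|\le t$ is at most $4^k|\theta(S)|\le4^kQ^{-t}$, and a term with $|S|>t$ is at most $2^kQ^{-t}$. The right-hand side is thus at most $24^kQ^{-s}$, which proves (2).

*Step 2: exact identities.* Define the rational number $c'=\Psi_K(h)/q_K$. Since $\Psi_K(1)=q_K\ge1$, inequality (2) gives $|c'-c|<\epsilon$. So $0<c'<1$. We claim that
$$\Psi_T(h-c')=0\qquad\text{for every heavy }T.\tag{3}$$
This holds for $T=K$, and we proceed by downward induction. Given a heavy $T\ne K$, pick $i\in K\setminus T$ and consider the integer
$$I=q_i\,\Psi_T(h)-q_i'\,\Psi_{T\cup\{i\}}(h).$$
Because $q_i\Psi_T(1)=q_i'\Psi_{T\cup\{i\}}(1)$, subtracting a constant from $h$ does not change $I$. Subtracting $c$, and using (2) with $q_i+|q_i'|\le4Q$, gives $|I|<1$. Hence $I=0$. Subtracting $c'$ instead, and using the induction hypothesis, gives $q_i\Psi_T(h-c')=0$. This proves (3).

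Let $L_T$ be the functional that applies $\psi_i$ for $i\in T$ and evaluates at $x_i=0$ for $i\in K\setminus T$. Evaluation at 0 is a linear combination of $\psi_i$ and $\psi_i'$. So $L_T$ is a linear combination of the $\Psi_{T'}$ with $T'\supseteq T$, and (3) gives
$$c'q_T=L_T(h)\in\mathbf Z\qquad\text{for every heavy }T.\tag{4}$$

*Step 3: reduction modulo a prime.* The number $c'$ is not an integer, so some prime $\pi$ divides its denominator in lowest terms. By (4), $\pi$ divides $q_T$ for every heavy $T$. In particular $\pi$ divides some $q_i$, so $\pi\le\sqrt Q$. Define
$$G=\prod_{i\in K}(q_ix_i+a_i-q_i),$$
and let $P$ be the integer multilinear polynomial that represents $Gh$. Since $\gcd(q_i,a_i)=1$, the polynomial $G$ is nonzero modulo $\pi$.

For a function $\phi$ of one bit we have, at both Boolean points,
$$(q_ix_i+a_i-q_i)\,\phi(x_i)=\psi_i(\phi)\,x_i+(a_i-q_i)\,\phi(0).$$
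Applying this in each coordinate shows that the coefficients of $x_T$ in $G$ and $P$ are, respectively,
$$q_T\prod_{i\in K\setminus T}(a_i-q_i)\qquad\text{and}\qquad L_T(h)\prod_{i\in K\setminus T}(a_i-q_i).$$
Suppose $w(T)\ge\Delta+1$. Then $T$ is heavy, so $\pi$ divides $q_i$ for some $i\in T$. The set $T\setminus\{i\}$ is still heavy, and (4) gives $L_T(h)=q_i\,L_{T\setminus\{i\}}(h)$. Thus both coefficients are divisible by $\pi$.

Modulo $\pi$, the pair $(G,P)$ is therefore a relation of weight less than $\Delta+1$. Finally,
$$|K|-\Gamma_K/2=\sum_{i\in K}(1-\gamma_i/2)\le\sum_{i\in R}(1-\gamma_i/2)\le k-\Gamma/2,$$
which gives the stated bound. □

For fair bits one can take $(q_i,a_i)=(2,1)$. Then $\pi=2$ and $G\equiv1$, so the conclusion is that $f$ has low degree over $\mathbf F_2$, as in [16, 13].

The main theorem follows by balancing the two searches.

**Theorem 11** *For every constant $\lambda>0$, $k$-juntas over $n$ bits can be learned under an arbitrary unknown product distribution, with error $\epsilon$ and confidence $1-\delta$, in time*
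$$n^{(\omega/4+\lambda)k}\cdot\mathrm{poly}(2^k,n,1/\epsilon,\log(1/\delta)).$$
*The polynomial depends only on $\lambda$, and the hypothesis depends only on relevant variables. By Theorem 3 we may take $\omega/4=9/16$.*

**Proof:** We may assume $k\ge12$, at the cost of a factor $\mathrm{poly}(n)$. Choose $\sigma\le\min(\lambda/4,1/12)$. By Proposition 6 it suffices to find a relevant variable when $\epsilon\le c\le1-\epsilon$.

Set $t=\lceil3k/4\rceil$ and $s=\sigma k+1$, so that $t-s\ge k/2$. Let $Q$ be the least power of 4 with $Q^{\sigma k}\ge8\cdot24^k/\epsilon$. Then
$$Q^k\le4^k\,(8\cdot24^k/\epsilon)^{1/\sigma}=\mathrm{poly}(2^k,1/\epsilon).$$
Compute a $Q$-profile by Proposition 5. Run the search of Proposition 7 with $\tau=Q^{-t}$, and the search of Proposition 9 with $d=k-t+s+1$.

If $|\theta(S)|\ge Q^{-t}$ for some $S$ with $1\le|S|\le t$, the first search succeeds. Otherwise Theorem 10 applies, and the second search succeeds. In both running times the exponent of $n$ is at most
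$$\bar\omega(1/4+\sigma)k+O(1)\le(\omega/4+4\sigma)k+O(1).\qquad\square$$

**Corollary 12** *If the relevant variables have biases in $[\eta,1-\eta]$ for a given $\eta>0$, then $f$ can be learned exactly in time $n^{(\omega/4+\lambda)k}\cdot\mathrm{poly}(\eta^{-k},n,\log(1/\delta))$.*

**Proof:** Two distinct functions of the variables in $R$ disagree with probability at least $\eta^k$. Apply Theorem 11 with $\epsilon=\eta^k/2$. □

## 5 Variants of the problem

### 5.1 Biases bounded away from one half

If no relevant bit is nearly fair, the Fourier search alone gives a better exponent. The proof squares $f$, as does Regev's proof of [13, Theorem 13]. Here the argument covers balanced functions as well.

**Theorem 13** *Suppose $f$ is nonconstant and $\min(p_i,\,1-p_i,\,|1-2p_i|)\ge\eta$ for all $i\in R$. Then $|\theta(S)|\ge\eta^{2k}/8^{k+1}$ for some $S$ with $1\le|S|\le(2k+1)/3$. Consequently, such juntas can be learned exactly in time $n^{(2\omega/9+\lambda)k}\cdot\mathrm{poly}(\eta^{-k},n,\log(1/\delta))$, where we may take $2\omega/9=1/2$.*

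**Proof:** For the first claim we may assume $k=|R|$. The case $k=1$ is immediate, so let $k\ge2$. Put $d=\lfloor(k-2)/3\rfloor$, and note that $k-d-1\le(2k+1)/3$. Let $\tau$ be the largest $|\theta(S)|$ with $1\le|S|\le k-d-1$. We may assume $2^k\tau\le1$.

Define $u_i(0)=1-p_i$ and $u_i(1)=-p_i$, and let $u=\prod_{i\in R}u_i(x_i)$. At both Boolean points, $u_i(x_i)(x_i-p_i)=-p_i(1-p_i)$. By Fact 2,
$$H:=u\,(f-c)=\sum_{\emptyset\neq S\subseteq R}(-1)^{|S|}\theta(S)\prod_{i\in R\setminus S}u_i(x_i).$$
Write $H=H_1+H_2$, where $H_1$ collects the terms with $|S|\ge k-d$. Each term of $H_1$ depends on at most $d$ variables. Also $|H|\le1$ and $|H_2|\le2^k\tau$. Since $f^2=f$,
$$c(1-c)\,u^2=H^2-(1-2c)\,uH=H_1^2-(1-2c)\,uH_1+E,$$
where $E=H_2(2H-H_2)-(1-2c)uH_2$ satisfies $|E|\le4\cdot2^k\tau$.

Split $R$ into a set $T_1$ of size $2d+1$ and a set $T_2$ of size at least $d+1$. Let $L$ apply the functional $\phi\mapsto\phi(0)-\phi(1)$ in each coordinate of $T_1$, and $\phi\mapsto p_i\phi(0)+(1-p_i)\phi(1)$ in each coordinate of $T_2$.

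The first functional kills constants, and every term of $H_1^2$ misses a variable of $T_1$. So $L(H_1^2)=0$. The second functional kills $u_i$, and every term of $H_1$ misses a variable of $T_2$. So $L(uH_1)=0$. On the other hand,
$$|L(u^2)|=\prod_{i\in T_1}|1-2p_i|\prod_{i\in T_2}p_i(1-p_i)\ge(\eta/2)^k.$$
We also have $c(1-c)\ge\eta^k/2$ and $|L(E)|\le4^{k+1}\tau$. Together these give $\tau\ge\eta^{2k}/8^{k+1}$.

The hypothesis on the biases is preserved under restrictions. So the algorithm of Proposition 6, run with $\epsilon=\eta^k/2$ and the search of Proposition 7, learns $f$ exactly in the stated time. □

### 5.2 Using other algorithms for noisy parities

Valiant's exponent for the uniform distribution comes from an algorithm for sparse parities with noise. Any such algorithm can serve as our Fourier search.

**Theorem 14** *Let $0<\alpha\le1$. Suppose an algorithm is given $t$, $\rho>0$, and examples $(z,y)\in\{\pm1\}^n\times\{\pm1\}$ with $z$ uniform and $\mathrm E[y\mid z]=\rho'z_S$, where $|S|\le t$ and $\rho'\ge\rho$. Suppose it finds $S$ with probability $2/3$ in time $n^{\alpha t}\cdot\mathrm{poly}(2^t,n,1/\rho)$. Then Theorem 11 holds with $\alpha\omega/(\alpha+\omega)$ in place of $\omega/4$.*

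**Proof:** We give a replacement for Proposition 7. Form $z$ from $\xi$ by replacing each zero with an independent random sign, and let $y=2f(x)-1$. Then $z$ is uniform, and $\mathrm E[yz_S]=2\theta(S)$ for every nonempty $S$.

Next we isolate one coefficient, following Feldman, Gopalan, Khot and Ponnuswami [8]. Fix uniformly random sets $U_0,\dots,U_k\subseteq[n]$. For each example draw fresh random bits $b_0,\dots,b_k$. For each $j$ with $b_j=1$, negate the coordinates of $z$ in $U_j$. Multiply $y$ by $(-1)^{b_0}$.

This keeps the coefficient of $S$ if $|S\cap U_0|$ is odd and all the other $|S\cap U_j|$ are even. All other coefficients become zero. Each nonempty set is kept with probability $2^{-k-1}$, and these events are pairwise independent. So with probability at least $2^{-k-2}$, a given set $S$ with $|\theta(S)|\ge\tau$ is the only subset of $R$ that is kept.

In that case the assumed algorithm, run with $\rho=2\tau$ on the labels $y$ or on the labels $-y$, finds $S$ with probability $2/3$. We repeat $O(2^k\log(1/\delta))$ times, stop each run at its time bound, and check each answer using (1).

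Now follow the proof of Theorem 11 with $t=\lceil\omega k/(\alpha+\omega)\rceil$. Since $t\ge2k/3$, $\sigma\le1/12$ and $k\ge12$, the condition $t-s\ge k/2$ still holds. □

## 6 Conclusion

The exponent $\omega/4$ for learning juntas requires only that the bits be independent. By Theorem 14, any lower exponent obtained by substituting a faster noisy-parity algorithm will also hold for every product distribution.

Two questions remain. First, can the level $2k/3$ in Theorem 13 be lowered to $k/2$? That would give time roughly $n^{3k/8}$ for those distributions. Second, does Theorem 10 have an analogue for the ternary juntas that [13] also asks about? Our proof uses the fact that a single averaging functional on a two-point set becomes a derivative modulo $\pi$, so a larger alphabet would need a different argument.
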